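# A critical privacy level for output masks in continuous-time consensus dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output mask hides the state of an agent behind a secret increasing function whose distortion fades monotonically in time. We ask how far such masks can move the value on which a network agrees. For autonomous cooperative protocols with scalar states that are translation invariant, globally Lipschitz and uniformly strongly connected, the answer depends on one number $\kappa\in[0,\infty]$. It is the least constant such that some weighted average drifts no faster than $\kappa$ times the squared disagreement. Masks smaller than a constant times $1/\kappa$ preserve convergence and cause a bounded error. Coordinated masks larger than another constant times $1/\kappa$ can move the outcome arbitrarily far. The constants depend only on the number of agents and on the coupling bounds. Convergence under all uniformly vanishing masks holds if and only if $\kappa<\infty$. For linear protocols that switch persistently among finitely many graphs with strongly connected union, the critical size is infinite if the Laplacians share a left null vector, and zero otherwise. On uniformly strongly connected time-varying graphs, a square integrable imbalance preserves convergence under masks of finite size, and the exponent 2 is sharp.

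## 1 Introduction

Agents that compute together can protect their data by distorting the messages they exchange. The distortion may be a noise calibrated for differential privacy [11], or a signal designed to cancel over time or across the network [7, 9, 13]. In the *dynamical privacy* of Altafini [1, 2], the system $\dot x=f(x)$ is replaced by $\dot x=f(y)$, where $y_i=h_i(t,x_i)$ is an *output mask* chosen by agent $i$. Even the functional form of the mask is secret. It only has to be increasing in the state, to displace every initial state, and to fade monotonically. The initial displacement measures the level of privacy. For average consensus with exponentially vanishing affine masks, [2] shows that this level can be arbitrarily high at no cost in accuracy.

Secrecy has a consequence for correctness too. If nobody can inspect a mask, then a guarantee on the result of the computation should hold for every admissible mask. The aim of this paper is to find out how far admissible masks can move that result.

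For a class of strongly connected nonlinear consensus protocols, we show that there is a *critical privacy level*. It has order $1/\kappa$, where $\kappa$ measures the failure of the protocol to conserve a weighted average (Theorem 1). It is infinite when an average is conserved, as in [2]. It is finite and positive for every other smooth protocol in the class, and it can be zero if a coupling has a corner. The same number decides whether all uniformly vanishing masks preserve convergence (Theorem 2). One masked agent can never move the outcome far, but two can, under a nondegeneracy condition (Theorem 3).

We also treat linear protocols on time-varying graphs, a case left open in the conclusions of [2]. Persistent switching among finitely many jointly strongly connected graphs obeys a zero–one law (Theorem 4). For a fading imbalance on uniformly strongly connected graphs, square integrability suffices for convergence, and the exponent cannot be raised (Theorem 5).

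The closest earlier characterization is that of Rezazadeh and Kia [13], who determine the additive time signals that preserve the limit of a fixed weight-balanced Laplacian flow. Results on robust consensus allow measurement errors [4] or disturbances on general switching graphs [14], but for non-integrable errors they control the disagreement rather than the agreed value. It is also known that an agent injecting an unrestricted input can steer a network [12]. Here all agents follow the masked update law, and every message stays within a fixed distance of the true state. We know of no earlier necessary and sufficient condition for convergence under state-dependent masks of unspecified form and decay rate.

Technically, the positive results use a separable Lyapunov function of Persidskii type [6], built on the convex sums of Willems [15]. A mask need not have bounded variation along a trajectory. It does at each fixed state, and this limits the total increase of the Lyapunov function. The negative results use a ratchet: agents take turns undercutting each other, and the resulting drift carries them to states where their masks have not yet faded.

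Section 2 contains preliminaries and Section 3 formulates the problem. Sections 4 and 5 treat autonomous and time-varying protocols. The proofs are in the Appendix.

## 2 Preliminaries

There are $n\ge2$ agents. The norm $\|\cdot\|$ is the maximum norm, $e_j$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones. Inequalities and positive parts of vectors are componentwise. The disagreement of $y$ is $d(y)=\max_iy_i-\min_iy_i$.

A *Laplacian* is a matrix $L$ with $L\mathbf 1=0$ and weights $a_{ij}=-\ell_{ij}\ge0$ for $i\ne j$. Time is scaled so that always $\ell_{ii}\le1$. A Laplacian is *$\alpha$-connected* if its arcs of weight at least $\alpha>0$ form a strongly connected graph. The letter $C$ denotes constants that depend only on $n$ and $\alpha$.

**Definition 1.** A *protocol* is a vector field $f(t,y)$ on $\mathbb R^n$, measurable in $t$, with $f(t,0)=0$, such that for all $t,y,y'$ there is a Laplacian $L$ with
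$$f(t,y)-f(t,y')=-L(y-y').\tag{1}$$
It is *$\alpha$-connected* if $L$ can always be chosen $\alpha$-connected.

One example is $f=-L(t)y$. Another is $f_i=\sum_{j\in\mathcal N_i}\phi_{ij}(y_j-y_i)$, with $\phi_{ij}(0)=0$ and slopes in $[\alpha,1/|\mathcal N_i|]$. The latter is $\alpha$-connected if its graph is strongly connected.

Every protocol is 2-Lipschitz in $y$ and satisfies $f(t,y+s\mathbf 1)=f(t,y)$ and $\|f(t,y)\|\le d(y)$. Moreover, $(Lv)_i\ge0$ at a largest component of $v$. Hence, if $\dot x=f(t,x)+\xi$ and $\dot x'=f(t,x')$, then almost everywhere
$$\tfrac{d}{dt}\max_i\,\pm(x_i-x_i')\le\|\xi\|.\tag{2}$$
For an $\alpha$-connected protocol, the solution of $\dot x=f(t,x)$ from $x_o$ converges to a consensus $\eta(x_o)\mathbf 1$. See [10], or Lemma 1 below.

## 3 Problem formulation

### 3.1 Output masks

The masked system is
$$\dot x=f(t,y),\qquad y_i=h_i(t,x_i),\qquad x(0)=x_o.\tag{3}$$
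By a *mask* we mean a vanishing privacy mask in the sense of [2], that is, a $C^1$ map with the following properties.

- **P1:** $h_i(t,u)$ depends only on time and on the state $u$ of agent $i$.
- **P2:** $h_i(0,u)\ne u$ for every $u$.
- **P3:** There is no point all of whose small balls are mapped into themselves by $h(0,\cdot)$.
- **P4:** $h_i(t,\cdot)$ is strictly increasing.
- **P5:** For every $u$, $|h_i(t,u)-u|$ decreases to $0$ as $t\to\infty$.

P3 follows from P2, since such a point would be fixed.

The privacy metric of agent $i$ in [2] is $|h_i(0,x_{o,i})-x_{o,i}|$. We call $\sup_{i,u}|h_i(0,u)-u|$ the *level* of the mask. A mask of finite level is *uniform* if the limit in P5 is uniform in $u$. For finite level, the solutions of (3) exist for all $t\ge0$.

### 3.2 Dictating the outcome

**Definition 2.** Masks of level $\rho$ *dictate downward* if, for all $c<R$, there is a uniform mask of level $\rho$ such that every solution of (3) with $x_o\in[c,R]^n$ lies in $[c,c+\rho]^n$ for all large $t$. Dictating upward is defined symmetrically. The *critical level* $\rho_c$ is the infimum of the levels that dictate in at least one direction, with $\inf\emptyset=\infty$.

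The interval $[c,R]$ can be arbitrarily long compared with $\rho$. One mask then sends all data to nearly the same prescribed value.

**Definition 3.** A protocol is *fragile* if $\rho_c=0$ and, for every $\rho>0$ and every bounded set of initial states, some uniform mask of level $\rho$ makes all solutions from that set unbounded.

## 4 Critical privacy level of nonlinear consensus

For an autonomous protocol, define
$$\kappa=\min_q\ \sup_{d(y)>0}\frac{|q^Tf(y)|}{d(y)^2}\in[0,\infty],\tag{4}$$
where $q$ ranges over the probability vectors. The minimum exists by lower semicontinuity.

Thus $\kappa=0$ means that a weighted average is conserved. If $f$ is $C^2$ near $0$, then $\kappa<\infty$. Indeed, take for $q$ a left null vector of the Laplacian $-Df(0)$, use Taylor's formula for small $d(y)$, and use $\|f(y)\|\le d(y)$ otherwise.

**Theorem 1.** *Let $f$ be an autonomous $\alpha$-connected protocol and let $\rho>0$. There are $\delta,C>0$, depending only on $n$ and $\alpha$, such that the following hold.*

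1. *If $\rho\kappa\le\delta$, then for every mask of level at most $\rho$ and every $x_o$, all states remain in $[\min x_o-C\rho,\ \max x_o+C\rho]$. They converge to a common value $\eta_h$, and*
$$|\eta_h-\eta(x_o)|\le C\rho\log\big(2+d(x_o)/\rho\big).$$
2. *If $\rho\kappa>20(n+1)$, then masks of level $\rho$ dictate in at least one direction.*

**Corollary 1.** *For such a protocol, $\delta/\kappa\le\rho_c\le20(n+1)/\kappa$. All masks of finite level preserve the limit $\eta(x_o)\mathbf 1$ for all $x_o$ if and only if $f$ conserves a weighted average.*

A mask above the critical level may give a wrong answer. Whether it can prevent an answer altogether also depends only on $\kappa$.

**Theorem 2.** *Let $f$ be an autonomous $\alpha$-connected protocol.*

1. *If $\kappa<\infty$, then under any mask every bounded solution of (3) converges to a consensus. Under a uniform mask every solution is bounded.*
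2. *If $\kappa=\infty$, then $f$ is fragile.*

Neither theorem assumes a decay rate for the masks or a bound on their derivatives.

**Example 1.** Consider the directed ring $f_i=\phi(y_{i+1}-y_i)$ with $n\ge3$. It has no completely covering neighborhoods, as required for privacy in [2]. Let $0<\mu\le1/2$.

- For $\phi(s)=s/2$ we have $\kappa=0$ and $\rho_c=\infty$.
- For $\phi(s)=(s-\mu\log\cosh s)/2$, only $q=\mathbf 1/n$ cancels the linear term in (4). It gives $\mu/(2n)\le\kappa\le\mu/4$, so $\rho_c$ has order $1/\mu$.
- For $\phi(s)=(s-\mu|s|)/2$, homogeneity gives $\kappa\in\{0,\infty\}$. Since $q^T(f(y)+f(-y))\not\equiv0$ for every $q$, the protocol is fragile.

The second case shows the ratchet. Let $n$ be even, and let the odd and the even agents take turns transmitting a constant value that lies $s$ below that of the other group. In a turn of length $\tau$, the states of the lower group rise by $\tau\phi(s)$ and the others fall by $\tau|\phi(-s)|$. After two turns, all outputs have fallen by $2s$ and all states by $\tau\mu\log\cosh s$.

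Choose $\tau$ so that these amounts agree. Then $y_i-x_i$ is periodic, and its range has length
$$\tau|\phi(-s)|=s+\frac{s^2}{\mu\log\cosh s},$$
which tends to $2/\mu$ as $s\to0$. So at any level $\rho>2/\mu$ the descent can go on as long as desired. Up to smoothing, the mask is the median of $u$, $y_i(t)$ and $u+\rho$.

**Remark 1.** The monotonicity in P5 is essential. In the second case of Example 1, take $y=x+m(t)e_1$ with $m(t)=\epsilon(1+t)^{-1/2}\sin t$. By Lemma 1, $d(y)$ is bounded, so $\mathbf 1^T\dot x$ is at most a negative constant times $d(y)^2$. If $x$ were bounded, then $d(y)$ and $\dot x$ would be square integrable. Since $m=(y_1-y_2)-(x_1-x_2)$, so would be $m(t+\pi)-m(t)$, which is false. Thus every solution is unbounded, however small $\epsilon>0$ is.

### 4.1 Application to small coalitions

Theorem 1 lets all agents coordinate their masks. We now let only one or two agents use a mask.

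Let $f$ be autonomous and $\alpha$-connected, and fix agents $a\ne b$. For each $s\ne0$ there is a unique vector $p(s)$ with $p_a=0$, $p_b=s$ and $f_j(p)=0$ for $j\ne a,b$ (see A.4). Their *exchange ratio* is $r(s)=-f_b(p(s))/f_a(p(s))$, which is positive.

**Theorem 3.** *Suppose that all agents outside a set $S$ transmit their true states.*

1. *If $|S|=1$, then for any protocol and any mask of level $\rho$, all states remain in $[\min x_o-\rho,\ \max x_o+\rho]$.*
2. *Let $f$ be autonomous and $\alpha$-connected, let $S=\{a,b\}$, and suppose that $r$ is not constant. Then there is a finite $\rho$ for which the following, or its mirror image, holds. For all $c<R$, masks of level $\rho$ at $a$ and $b$ bring every solution with $x_o\le R\mathbf 1$ permanently below $c\mathbf 1$.*

*The ratio is nonconstant for every pair if $f_i=\sum_ja_{ij}\phi(y_j-y_i)$ with balanced weights, $\phi\in C^2$ and $\phi''(0)\ne0$.*

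## 5 Output masks on time-varying graphs

Let $f=-L(t)y$, with $L(t)$ a measurable Laplacian. A matrix is a *persistent value* if $L(t)$ spends infinite total time in each of its neighborhoods. In the negative results of this section, the masks may depend on the function $L(\cdot)$.

**Theorem 4.**

1. *If no probability vector is a left null vector of all persistent values, then the protocol is fragile.*
2. *Suppose that $L(t)$ takes finitely many values, all persistent, whose union graph is strongly connected. If they share a left null probability vector $q$, then $x(t)\to(q^Tx_o)\mathbf 1$ for every mask of finite level.*

For the switching signals of part 2, therefore, $\rho_c$ is either $\infty$ or $0$. No dwell time is needed. If a common null vector exists only asymptotically, the speed at which the imbalance fades matters.

**Theorem 5.**

1. *Let every $L(t)$ be $\alpha$-connected, and suppose that $\int_0^\infty\|L(t)^Tq\|^2dt<\infty$ for some probability vector $q$. Then under every mask of finite level, every solution converges to a consensus.*
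2. *Let $L_0$ be $\alpha$-connected and let $b:[0,\infty)\to[0,1/2]$ be nonincreasing. Obtain $L(t)$ from $L_0$ by multiplying its first row by $1-b(t)$ whenever $\lfloor t\rfloor$ is odd. If $\int_0^\infty b^2=\infty$, then the protocol is fragile.*

**Example 2.** Take $b(t)=\frac12(1+t)^{-\nu}$ in part 2. For $\nu>1/2$, all masks of finite level preserve convergence, by part 1. For $0\le\nu\le1/2$, arbitrarily small masks can destroy it.

## 6 Conclusions

Within the autonomous protocols considered here, accuracy at every privacy level is equivalent to the conservation of a weighted average. Without one, the monotone fading of the masks still protects a smooth protocol, but only up to a finite level. Switching can remove this protection entirely.

These are worst-case results on correctness, and they do not address what an eavesdropper can infer. The constants in Theorem 1 are far apart for large $n$, and we have not determined $\rho_c$ exactly when $0<\kappa<\infty$. Vector states are not covered, and Theorems 4 and 5 do not classify every function $L(t)$.

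## A Appendix

The reflection $f\mapsto-f(t,-\cdot)$, $h\mapsto-h(t,-\cdot)$ preserves protocols and masks, and exchanges the two directions.

### A.1 Auxiliary lemmas

The first lemma is a standard type of estimate [10, 14]. We prove it with the sorted sums of [5].

**Lemma 1.** *Let $f$ be $\alpha$-connected.*

*(a) If $\dot x=f(t,x)+\xi$, then $d(x(t))\le Ce^{-t/C}d(x(0))+C\sup\|\xi\|$.*

*(b) If a nonempty set of components is frozen at given values, any two solutions of the remaining equations satisfy $\|x(t)-x'(t)\|\le Ce^{-t/C}\|x(0)-x'(0)\|$.*

**Proof.** Let $\theta=\alpha/3$ and $U(v)=\sum_r\theta^{r-1}v_{[r]}$, where $v_{[1]}\ge\dots\ge v_{[n]}$ are the sorted components. Suppose that $\dot v\le-Lv+\xi$ with $L$ $\alpha$-connected. Expand the resulting bound on $\dot U$ in the gaps $v_{[r]}-v_{[r+1]}$. Some arc of weight at least $\alpha$ pulls one of the top $r$ components across the $r$-th gap. The coefficient of that gap is therefore at most
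$$-\alpha\theta^{r-1}+\sum_{i>r}\theta^{i-1}\le-\alpha\theta^{r-1}/2.$$
Hence $\dot U\le-d(v)/C+n\|\xi\|$ almost everywhere.

For (a), apply this to $v=\pm x$ and use $\frac23d(x)\le U(x)+U(-x)\le n\,d(x)$. For (b), the vector $v=|x-x'|$ satisfies $\dot v\le-Lv$ and $d(v)=\|v\|\le U(v)\le n\|v\|$. ∎

In the next two lemmas, $q$ is a probability vector with entries at least $\gamma>0$, and
$$|q^Tf(t,y)|\le\lambda\,d(y)^2+\zeta(t)\tag{5}$$
for all $t,y$, with $\lambda\ge0$ and $\zeta\ge0$ integrable. If $\lambda>0$, we assume that $f$ is $\alpha$-connected and put $\beta_0=11n\lambda/(\alpha\gamma)$. If $\lambda=0$, we put $\beta_0=0$.

**Lemma 2.** *For every positive $\beta\ge\beta_0$,*
$$\sum_iq_ie^{-\beta y_i}f_i(t,y)\ge-\zeta(t)e^{-\beta\min y}.$$

**Proof.** We use a truncation in the manner of [3], and omit $t$. By translation, assume $\min y=0$, and write $d=d(y)$. For $r\ge0$ let $y^r=\min(y,r\mathbf 1)$. Let $g(r)$ be the distance from $r$ to the next larger component of $y$, or $0$ if there is none.

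If $y_i>r$, then $f_i(y^r)\le0$. If $y_i\le r$, then (1) gives
$$f_i(y)=f_i(y^r)+\sum_{j:\,y_j>r}a_{ij}(y_j-r).$$
Consequently
$$\sum_{i:\,y_i\le r}q_if_i(y)\ \ge\ q^Tf(y^r)+\alpha\gamma g(r)\ \ge\ -\lambda\min(r,d)^2-\zeta+\alpha\gamma g(r),$$
where the term in $g$ is dropped if $\lambda=0$.

Integrate against $\beta e^{-\beta r}dr$ on $[0,\infty)$. The left side becomes the sum in the statement. With $s=\min(d,1/\beta)$, the first term on the right contributes at least $-2\lambda s^2$. The components of $y$ cut $[0,s]$ into at most $n-1$ intervals, so $\int_0^sg\ge s^2/(2n)$. The last term thus contributes at least $\alpha\gamma\beta s^2/(2en)\ge2\lambda s^2$. ∎

**Lemma 3.** *Let $h$ be $C^1$ and satisfy P1 and P5.*

*(a) Every bounded solution of (3) converges, and $y-x\to0$. The limit is a consensus if $f$ is $\alpha$-connected.*

*(b) If the level is at most $\rho$, $8\beta_0\rho\le\gamma$ and $\int\zeta\le\rho$, then all states remain within $(8/\gamma)\log(2/\gamma)\,\rho$ of $[\min x_o,\max x_o]$.*

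Since P2 is not required, the lemma can be applied from any initial time.

**Proof.** Consider a time interval on which $x(t)\in[a,R]^n$, and set
$$W(t)=\sum_iq_i\int_{x_i(t)}^R\beta e^{-\beta h_i(t,u)}du\ \ge0.$$
For positive $\beta\ge\beta_0$, Lemma 2 gives
$$\dot W\le\beta\zeta e^{-\beta\min y}+\sum_iq_i\int_a^R\beta\,\big|\partial_te^{-\beta h_i(t,u)}\big|\,du.\tag{6}$$
By P5, $h_i(\cdot,u)$ is monotone for each $u$. Therefore
$$\int_0^\infty\big|\partial_te^{-\beta h_i(t,u)}\big|\,dt=\big|e^{-\beta h_i(0,u)}-e^{-\beta u}\big|.\tag{7}$$

(a) For a bounded solution, the right side of (6) is integrable on $[0,\infty)$, so $W$ converges. By Dini's theorem, $h_i(t,u)\to u$ uniformly on $[a,R]$. Hence $y-x\to0$, and $\sum_iq_ie^{-\beta x_i(t)}$ converges for every $\beta>\beta_0$.

By linear independence of exponentials, all $\omega$-limit points have the same set of component values. The $\omega$-limit set is thus finite. Being connected, it is a single point. For the last assertion, apply Lemma 1(a) from late initial times with $\xi=f(t,y)-f(t,x)\to0$.

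(b) Put $\theta=\gamma/8$ and $\beta=\theta/\rho$. Let $T$ be a time at which $\min_ix_i$ equals its minimum $a$ over $[0,T]$. The quantity (7) is at most $\theta e^\theta e^{-\beta u}$, and $\min y\ge a-\rho$ on $[0,T]$. Integrating (6) and letting $R\to\infty$, we obtain
$$\gamma e^{-\theta}e^{-\beta a}\le e^\theta e^{-\beta\min x_o}+2\theta e^\theta e^{-\beta a}.$$
Since $\gamma e^{-2\theta}-2\theta\ge\gamma/2$, it follows that $\beta(\min x_o-a)\le\log(2/\gamma)$. Reflection gives the upper bound. ∎

For the constructions, fix $0\le t_0<T$. A *rough mask* consists of functions $m_i:\mathbb R^2\to[0,\rho]$ such that:

- $m_i(t,u)$ is nonincreasing in $t$, equals $\rho$ for $t<t_0$, and equals $0$ for $t\ge T$;
- $u+m_i(t,u)$ is nondecreasing and $\Lambda$-Lipschitz in $u$, for some $\Lambda\ge1$.

A *supersolution* is a piecewise absolutely continuous path $z$ on $[t_0,T)$, with finitely many jumps, all upward, that satisfies $\dot z\ge f(t,z+m(t,z))$.

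Let $\omega$ be a smooth probability density supported in $[0,\epsilon]$, with $0<\epsilon<1$. Define
$$h_i^\epsilon(t,u)=u+(1-\epsilon)\iint m_i(t-s,u-v)\,\omega(s)\omega(v)\,ds\,dv+\epsilon\rho e^{-t}.\tag{8}$$

**Lemma 4.** *The map $h^\epsilon$ is a uniform mask of level $\rho$, and its masked system preserves the order of solutions. If $z$ is a supersolution, all solutions with $x(t_0)\le z(t_0)$ satisfy*
$$\sup_{t\ge T}\max x(t)\le\max z(T^-)+o(1),$$
*uniformly as $\epsilon\to0$. This bound also holds if some agents have $m_i\equiv0$ and transmit their true states.*

**Proof.** We have $h_i^\epsilon(0,u)=u+\rho$ and $\epsilon\le\partial_uh_i^\epsilon\le\Lambda$. The difference $h_i^\epsilon-u$ is positive and strictly decreasing in $t$. It equals $\epsilon\rho e^{-t}$ for $t\ge T+\epsilon$. So $h^\epsilon$ is a uniform mask.

Let $V=\|(x-z)^+\|$, which does not increase at the jumps. By (1) and the slope bounds,
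$$\dot V\le\Lambda V+2\|h^\epsilon(t,z)-z-m(t,z)\|.$$
Outside a countable set of times, $m$ is continuous, because it is monotone in $t$ and uniformly Lipschitz in $u$. The last term is therefore bounded and tends to $0$ almost everywhere. Gronwall's inequality gives $V(T^-)=o(1)$.

After time $T$, (2) shows that $\max x$ increases by at most $4\epsilon\rho$. For two exact solutions the same estimate holds without the last term, which proves order preservation. ∎

A *stage* consists of a bounded interval $I_k=[t_{k-1},t_k)$, a height $H_k\ge0$ and a measurable pattern $w^k:I_k\to[-H_k,0]^n$. We require that, for each $i$, either $w_i^k$ is constant or $f_i(t,w^k(t))\ge0$ throughout $I_k$. Its displacement is $D_k=\int_{I_k}f(t,w^k)\,dt$.

A *ratchet of width $B$* is an infinite sequence of consecutive stages with $\sum_kH_k=\infty$ and, for all $k$ and all $r\le s$,
$$H_k\le B,\qquad\int_{I_k}\|f(t,w^k)\|\,dt\le B,\qquad\sum_{k=r}^s(D_k+H_k\mathbf 1)\le B\mathbf 1.\tag{9}$$

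**Lemma 5.** *If a protocol has a ratchet of width $B$, then masks of level $5B$ dictate downward. If it has ratchets of every positive width, starting arbitrarily late, then it is fragile.*

**Proof.** Put $\rho=5B$, fix $c<R$, and let $c_k=R+2\rho-\sum_{j\le k}H_j$. Let $K$ be the last index with $c_K\ge c+\rho$, and put $T=t_K$. Then $c_K<c+\rho+B$.

*The path.* For $k\le K$, approximate $w^k$ in $L^1$ by a Lipschitz function $\tilde w^k$ with values in $[-H_k,0]^n$, keeping the constant components. Choose the approximations and $\nu>0$ so that $\sigma=2\|\tilde w^k-w^k\|+\nu$ has integral at most $B$ on $[t_0,T)$.

Let $E_0=0$ and $E_k=(E_{k-1}+D_k+H_k\mathbf 1)^+$. By (9), $0\le E_k\le B\mathbf 1$. On $I_k$ define
$$y(t)=c_{k-1}\mathbf 1+\tilde w^k(t),$$
$$z(t)=\Big(c_{k-1}-4B+\int_{t_0}^t\sigma\Big)\mathbf 1+E_{k-1}+\int_{t_{k-1}}^tf(s,w^k(s))\,ds.$$
Then $\dot z\ge f(t,y)$, the jumps of $z$ are upward, and $0\le y-z\le\rho\mathbf 1$. Moreover, $z(t_0)\ge R\mathbf 1$ and $\max z(T^-)\le c_K-2B<c+\rho-B$.

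*The mask.* For some $\Lambda\ge1$,
$$y_i(t)\le y_i(s)+\Lambda\,(z_i(t)-z_i(s))^+\qquad(t_0\le s\le t<T).\tag{10}$$
Indeed, $y_i(t)\le y_i(s)$ if $s$ and $t$ lie in different stages, or if the component is constant in their common stage. In the remaining case, $y_i$ is Lipschitz and $\dot z_i\ge\nu$ on that stage.

For $t_0\le t<T$, use a one-sided form of McShane's extension [8]:
$$G_i(t,u)=\inf_{t_0\le s\le t}\big[y_i(s)+\Lambda(u-z_i(s))^+\big],\qquad m_i=\min\{\rho,(G_i-u)^+\}.$$
The function $G_i$ is nonincreasing in $t$, and nondecreasing and $\Lambda$-Lipschitz in $u$. So $m$, extended by $\rho$ before $t_0$ and by $0$ from $T$ on, is a rough mask. By (10), $G_i(t,z_i(t))=y_i(t)$, and hence $z$ is a supersolution.

Up to time $t_0$, the mask (8) is a shift common to all agents and does not affect the dynamics. Thus $x_o\in[c,R]^n$ implies $x(t_0)\in[c,R]^n$. For small $\epsilon$, Lemma 4 gives $x(t)\le(c+\rho)\mathbf 1$ for $t\ge T$.

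Since $G_i\ge c+\rho$, we have $m_i(t,u)=\rho$ for $u\le c$ and $t<T$. So $h_i^\epsilon(t,c)$ does not depend on $i$, and $c\mathbf 1$ is a solution. Order preservation gives $x(t)\ge c\mathbf 1$.

*Fragility.* Fix $\rho>0$, and let the initial states lie in $[-R,R]^n$ with $R\ge\rho$. For $j\ge1$, construct $h^{(j)}$ as above with level $2^{-j}\rho$ and target $c=-R-j$. Start each construction after the time $T+\epsilon$ of the previous one, and put
$$h_i=u+\sum_j\big(h_i^{(j)}-u\big).$$
At any time, all terms but at most one are independent of $i$ and $u$. On bounded time intervals, all but finitely many are combinations of $1$ and $e^{-t}$ with summable coefficients. Hence $h$ is a uniform mask of level $\rho$, and its terms act one after the other. By induction, after the $j$-th one all states lie in $[-R-j,-R-j+\rho]$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

*Part 1.* Let $q$ attain (4). For a nonempty proper set $S$ of agents, with indicator vector $\mathbf 1_S$, (1) gives
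$$-\kappa\epsilon^2\le q^Tf(-\epsilon\mathbf 1_S)\le\epsilon\Big(\sum_{i\in S}q_i-\alpha\min_{i\notin S}q_i\Big).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Taking for $S$ the indices of the $r$ smallest entries, $r=1,\dots,n-1$, shows that all entries are at least $\gamma=(1+1/\alpha)^{1-n}$.

Put $\delta=\alpha\gamma^2/(88n)$. Lemma 3, with $\lambda=\kappa$ and $\zeta=0$, gives the bound on the states and their convergence.

Let $x'$ be the unmasked solution. By Lemma 1, at time $T=C\log(2+d(x_o)/\rho)$ its components are within $C\rho$ of $\eta(x_o)$. By (2), $\|x(T)-x'(T)\|\le2\rho T$. Lemma 3(b), applied from time $T$, yields the error bound.

*Part 2.* Let $\lambda=20(n+1)/\rho<\kappa$. We first show that there cannot be two probability vectors $q_\pm$ with
$$q_+^Tf\le\lambda d^2\quad\text{and}\quad q_-^Tf\ge-\lambda d^2\quad\text{everywhere}.$$
Otherwise $v=q_+-q_-$ is nonzero, because $\lambda<\kappa$. Solve $\dot y=f(y)-\epsilon v$ with $y(0)=0$. Lemma 1 gives $|v^Ty|\le d(y)\le C\epsilon$ for all time. But $v^T\dot y\le2\lambda C^2\epsilon^2-\epsilon v^Tv$, which is a negative constant for small $\epsilon$. This is a contradiction.

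After a reflection, we may therefore assume that for every probability vector $q$ some $w$ satisfies $q^Tf(w)<-\lambda d(w)^2$. Since $\|f(w)\|\le d(w)$, this forces $0<d(w)<1/\lambda$. For all $w$ in this range, define
$$g(w)=\frac{f(w)}{\lambda d(w)}+d(w)\mathbf 1,\qquad\|g(w)\|\le2/\lambda.$$
No probability vector has a nonnegative product with all the $g(w)$. By separation, their convex hull meets the open negative orthant. Carathéodory's theorem gives a convex combination $\sum_p\pi_pg(w_p)\le0$ of at most $n+1$ of them.

Translate each $w_p$ so that $\max w_p=0$. A stage of type $p$ has the constant pattern $w_p$, height $d(w_p)$ and duration $1/(\lambda d(w_p))$. It satisfies $D+H\mathbf 1=g(w_p)$, and both $H$ and $\int\|f\|$ are at most $1/\lambda$.

In round $N=1,2,\dots$, perform one stage of each type $p$ for which $\lfloor N\pi_p\rfloor>\lfloor(N-1)\pi_p\rfloor$. At any point of round $N$, type $p$ has occurred between $N\pi_p-2$ and $N\pi_p$ times. In any block of consecutive stages it therefore occurs $M\pi_p+\theta_p$ times, with $M\ge0$ independent of $p$ and $|\theta_p|\le2$.

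So the sum in (9) is at most $4(n+1)\lambda^{-1}\mathbf 1$. This is a ratchet of width $\rho/5$, and it can start at any time. Lemma 5 applies.

*Corollary 1.* The bound on the states in part 1 excludes dictating, so the two parts bound $\rho_c$. If $\kappa=0$, then $q^Tx$ is also conserved in (3), and $\eta_h=q^Tx_o=\eta(x_o)$. If $\kappa>0$, part 2 changes the outcome. ∎

### A.3 Proof of Theorem 2

If $\kappa<\infty$, the minimizer $q$ is positive by A.2, and Lemma 3(a) applies. A uniform mask has arbitrarily small level when restarted at a late time, so Lemma 3(b) gives boundedness.

If $\kappa=\infty$, the argument of A.2 applies for every $\lambda$. One of the two directions occurs for arbitrarily large $\lambda$. In that direction there are ratchets of every positive width, starting at any time. Lemma 5 gives fragility. ∎

### A.4 Proof of Theorem 3

*Part 1.* Let $S=\{1\}$ and $c=\min x_o-\rho$. By P2 and P5, $h_1-u$ is either everywhere nonpositive or everywhere nonnegative.

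In the first case $\partial_th_1\ge0$, so $\dot y_1\ge(\partial_uh_1)f_1(t,y)$. Hence $\min y$ is nondecreasing, and $x\ge y\ge c\mathbf 1$.

In the second case, put $z_1=c$ and $z_j(t)=h_1(t,c)$ for $j\ne1$. Along $z$ all outputs are equal, so the vector field vanishes, while $\dot z\le0$ and $z(0)\le x_o$. The Gronwall estimate of Lemma 4, with local Lipschitz constants, gives $x\ge z\ge c\mathbf 1$. Reflection gives the upper bound.

*The exchange ratio.* By Lemma 1(b), the system with $y_a=0$ and $y_b=s$ frozen has a unique equilibrium $p(s)$. Its components lie between $0$ and $s$, because that box is invariant. Write $f(p)=-Lp$ with $L$ irreducible. Then $Lp\ne0$, and $L$ has a positive left null vector. So $f_a(p)$ and $f_b(p)$ are nonzero with opposite signs, and $f_a(p)$ has the sign of $s$.

*Part 2.* Let $F(s)=(f_a,f_b)(p(s))$. Since $r$ is not constant, there are $s_+>0>s_-$ with $r(s_+)\ne r(s_-)$. The vectors $F(s_\pm)$ are positive multiples of $(1,-r(s_+))$ and $(-1,r(s_-))$. Hence there are $\tau_\pm>0$ with
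$$\tau_+F(s_+)+\tau_-F(s_-)=\pm(1,1).$$
After a reflection, assume the minus sign.

Put $H=\max|s_\pm|$ and $c_k=c_0-kH$. Use consecutive time intervals whose lengths are alternately $N\tau_+$ and $N\tau_-$. On the $k$-th one, freeze $y_a,y_b$ with $\max(y_a,y_b)=c_{k-1}$ and $y_b-y_a=s_\pm$. Both outputs are then nonincreasing in time. Let the other components follow $\dot y_j=f_j(y)$ from $c_0$.

The equilibrium $p^k$ of the $k$-th interval lies in $[c_k,c_{k-1}]^n$. For large $N$, each interval at least halves the distance to it, by Lemma 1(b). By induction, this distance is at most $4H$ at the start of each interval. The integral of $\|f(y)-f(p^k)\|$ over the interval is therefore at most $CH$. For large $N$, the integrals of $f_a(y)$ and $f_b(y)$ over a pair of intervals are at most $-N+2CH\le-2H$.

Put $z_j=y_j$ for $j\notin S$. For $i\in S$, let $\dot z_i=f_i(y)$, and reset $z_i$ to $c_k-\rho/2$ after every even number $k\ge0$ of intervals. The jumps are upward by the last estimate. If
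$$\rho/2\ge\big(2+2C+N(\tau_++\tau_-)\big)H,$$
then $0\le y_i-z_i\le\rho$ at all times. So $z$ is a supersolution for the rough masks $m_i=\min\{\rho,(y_i(t)-u)^+\}$, $i\in S$.

Fix such a $\rho$ and take $c_0=R+\rho$. Then $z(0)\ge R\mathbf 1$ and $\max z\to-\infty$. Stop when $\max z<c-1$, and apply Lemma 4.

*Last assertion.* Balanced weights give
$$\mathbf 1^Tf(y)=\sum_{i,j}a_{ij}\big[\phi(y_j-y_i)-\phi'(0)(y_j-y_i)\big].$$
At $y=p(s)$ with small $s\ne0$, this equals $f_a+f_b$ and has the strict sign of $\phi''(0)$. Thus $r(s)-1=-(f_a+f_b)/f_a$ changes sign with $s$. ∎

### A.5 Proof of Theorem 4

*Part 1.* The entries of $q^TL$ sum to zero. So for every probability vector $q$, some column of some persistent value has a negative product with $q$. By separation, there are $\epsilon\in(0,1)$ and a finite convex combination of such columns with
$$\sum_p\pi_pL_pe_{j_p}\le-2\epsilon\mathbf 1.$$

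Fix $A>0$. For a stage of type $p$, choose a bounded set $J$ of future times, of measure $1/\epsilon$, on which $\|(L(t)-L_p)e_{j_p}\|\le\epsilon$. Let the stage last until $J$ is exhausted. Give it the height $H=A\pi_p\epsilon$, and the pattern $-He_{j_p}$ on $J$ and $0$ elsewhere.

Only component $j_p$ varies, and its velocity is nonnegative. Moreover, $\int\|f\|\le A\pi_p$ and
$$D+H\mathbf 1\le A\pi_p\,(L_pe_{j_p}+2\epsilon\mathbf 1).$$
Repeat the types cyclically. A complete cycle contributes a nonpositive vector to the sum in (9), and any part of a cycle contributes at most $2A\mathbf 1$. This is a ratchet of width $4A$ with arbitrary starting time, so Lemma 5 applies.

*Part 2.* The sum of the values of $L(t)$ is irreducible, so $q>0$. By Lemma 3 with $\lambda=0$ and $\zeta=0$, both $x$ and $y$ converge to a point $x^*$.

Suppose that the set $S$ of agents at which $x^*$ is smallest is proper. Since $q^TL(t)=0$, the sums of $q_ia_{ij}$ and of $q_ja_{ji}$ over $i\in S$, $j\notin S$ have a common value $Q(t)$, and
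$$\frac d{dt}\sum_{i\in S}q_ix_i=\sum_{i\in S,\,j\notin S}(q_ia_{ij}y_j-q_ja_{ji}y_i)\ge Q(t)\Big(\min_{j\notin S}y_j-\max_{i\in S}y_i\Big).$$
The last factor has a positive limit, and $\int Q=\infty$. This contradicts boundedness. So $x^*$ is a consensus, and conservation of $q^Tx$ identifies it. ∎

### A.6 Proof of Theorem 5

*Part 1.* Along some sequence of times $L(t)^Tq\to0$. By compactness, $q$ is a left null vector of an $\alpha$-connected Laplacian, so $q>0$. For every $\lambda>0$,
$$|q^TL(t)y|\le n\|L(t)^Tq\|\,d(y)\le\lambda d(y)^2+\frac{n^2\|L(t)^Tq\|^2}{4\lambda}.$$
This is (5). Given the level $\rho$, choose $\lambda$ so small that $8\beta_0\rho\le\gamma$. Then restart at a time after which $\int\zeta\le\rho$, and apply Lemma 3.

*Part 2.* Let $q>0$ be the left null probability vector of $L_0$, and let $\ell=(L_0)_{11}>0$. Choose $v\le0$ with $-L_0v=e_1/q_1-\mathbf 1$. This is possible because the right side is orthogonal to $q$. Put $K=(4+\|v\|)/(q_1\ell)$, let $\chi(t)=\lfloor t\rfloor\bmod2$, and fix $A>0$.

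A round starting at an integer time $\tau$ has three stages of length $T$. Here $T$ is the least positive even integer with $Tb(\tau+3T)\ge K$. It exists, since otherwise $b=O(1/t)$ would be square integrable. Put $g=Aq_1\ell\,b(\tau+3T)\le A$. The stages are as follows.

| Pattern | Height | Upper bound on the displacement |
|---|---|---|
| $-(2A/T)\,\chi\,e_1$ | $2A/T$ | $AL_0e_1-ge_1/q_1$ |
| $-(2A/T)(1-\chi)(\mathbf 1-e_1)$ | $2A/T$ | $-AL_0e_1$ |
| $(g/T)\,v$ | $g-4A/T$ | $g(e_1/q_1-\mathbf 1)$ |

In the first two stages, the varying components have nonnegative velocity. The third height is at least $g\|v\|/T$, because $gT\ge A(4+\|v\|)$. Each stage has $\int\|f\|\le A$. Over a round, the heights sum to $g$ and the displacements to at most $-g\mathbf 1$. So (9) holds with $B=8A$.

It remains to show that the heights have infinite sum. By minimality of $T$, we have $b(\tau+6j)<K/(2j)$ for $0<2j<T$. Therefore
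$$\int_\tau^{\tau+3T}b^2\le6b(\tau)^2+6\sum_{j\ge1}\min\Big\{b(\tau),\frac K{2j}\Big\}^2\le6(K+1)\,b(\tau).$$
Since $\int b^2=\infty$, the values of $b$ at the starting times of the rounds have infinite sum. So do the numbers $g$. We have a ratchet of arbitrary width with an arbitrarily late start, and Lemma 5 applies. ∎
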